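# Short Proofs for the Inference of Equijoins and Semijoins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bonifati, Ciucanu, and Staworko study how to infer a conjunction of equalities between two relations from tuples labeled as positive or negative. They prove two theorems. For equijoins, one can test in polynomial time whether a tuple is informative with respect to a consistent sample. For semijoins, deciding whether a sample is consistent is NP-complete, the schemas being part of the input. We give short, self-contained proofs of both. The first is a version-space argument showing that only two predicates need to be tried. The second, which is our main simplification, writes a known encoding of satisfiability into the semijoin of a one-column relation, so that a predicate is simply a set of literals. It needs only one negative example. The same instance shows that testing informativeness for semijoins is NP-complete even when all examples are positive.

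## 1. INTRODUCTION

A user who cannot write a join may still recognize its answers. A system can then show her tuples, record which ones she wants, and keep the predicates that agree with her labels. Such a system must know whether any predicate is left, and whether the next tuple is worth showing. Bonifati, Ciucanu, and Staworko [1] found that the cost of these questions depends on whether the join is followed by a projection.

To see why, take a table *Town* whose only tuple has *Name* = Lille, and the following table *Train*.

| *From* | *To* |
|---|---|
| Lille | Paris |
| Paris | Lille |

If the user accepts the *pair* formed by Lille and the first train, then her predicate can use *Name = From* and no other equality. In general, accepted pairs leave a largest possible predicate, and this makes equijoins easy. If she accepts only the *town*, the train stays hidden. Her predicate can now use *Name = From* or *Name = To*, but not both. These two equalities behave like a variable and its negation, and this makes semijoins hard.

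This note turns the two observations into proofs.

- For *equijoins*, we prove that informativeness is in PTIME [1, Theorem 3.5]. One step replaces the separate characterizations of certainly positive and certainly negative tuples.
- For *semijoins*, we prove that consistency is NP-complete [1, Theorem 6.1], already with one attribute in the first relation and one negative example. All rows of the second relation follow one rule, and a single equivalence describes what every predicate selects.
- From the same instance, we obtain that informativeness for semijoins is NP-complete with positive examples only.

Section 2 fixes the definitions, Sections 3 and 4 contain the proofs, and Section 5 concludes. The only outside result we use is the NP-completeness of CNF satisfiability [7].

### Related work

The setting and both theorems come from [1], whose journal version is [2]. Weiss and Cohen [10] study consistency for select-project-join queries.

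The equijoin argument belongs to the theory of version spaces, due to Mitchell [9]. Hirsh [5] represents a version space by its most specific boundary and the list of negative examples. Hirsh, Mishra, and Pitt [6] reduce the classification of a new instance to consistency tests. Their reduction, combined with the consistency test of [1, Section 3.1], already gives a short proof of the equijoin theorem. Section 3 merges those two steps. It is simpler than the proof in [1], but we claim no new idea for it.

The encoding of formulas in Section 4 is also known. It has a positive example with two alternatives for each variable, and one negative example with an alternative for each clause. It appears in this form, for path queries, in ten Cate, Funk, Jung, and Lutz [3, Section 5.2], who credit Haussler [4] and Kietz [8]. Those works concern queries that can test unary properties of an object, whereas a semijoin can only compare columns of two tuples. Our contribution is to realize the encoding with one column on the left. A single value then says both which example a row serves and which equalities it allows.

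This removes the auxiliary parts of the earlier semijoin proof.¹ That reduction, from 3SAT, uses identifier columns and columns for every variable in both relations. It has one negative example to force the equality of identifiers, and one more for each variable to force a truth value. One must then analyze the shape of a consistent predicate in order to extract a valuation. Below there are no identifier columns and no forcing examples, and every available equality is a literal.

¹ The text of [1] from which we worked states Theorem 6.1 without proof, so we describe its authors' reduction from memory. None of our proofs depends on this description.

## 2. PRELIMINARIES

The input contains two finite relations $R$ and $P$, together with their disjoint sets of attributes. A *predicate* is a subset $\theta$ of $\Omega = attrs(R)\times attrs(P)$, possibly empty. Tuples $r\in R$ and $p\in P$ *match under* $\theta$ if $r[A]=p[B]$ for all $(A,B)\in\theta$.

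As an *equijoin*, $\theta$ selects the pairs $(r,p)\in R\times P$ that match. As a *semijoin*, it selects the tuples $r\in R$ that match some $p\in P$. A tuple that is not selected is *rejected*. In both cases, enlarging $\theta$ keeps every rejected tuple rejected.

A *sample* $S$ consists of a set $S_+$ of positive examples and a set $S_-$ of negative examples. They are taken from $R\times P$ for equijoins and from $R$ for semijoins. A predicate is *consistent* with $S$ if it selects all of $S_+$ and rejects all of $S_-$. We write $\mathcal C(S)$ for the set of these predicates, and call $S$ consistent if $\mathcal C(S)\neq\varnothing$. Consistency of a given predicate can be checked in polynomial time by evaluating the join.

In [1], the user has a goal predicate $\theta^G\in\mathcal C(S)$. A tuple $t$ is *informative* if it is unlabeled and adding it to $S$, with the label given by $\theta^G$, changes $\mathcal C(S)$. This addition removes exactly the predicates that disagree with $\theta^G$ on $t$, and there are none if $t$ is already labeled. Since $\theta^G$ itself lies in $\mathcal C(S)$, the definition reads:

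$$t \text{ is informative} \iff \text{some } \theta\in\mathcal C(S) \text{ selects } t \text{ and some } \theta'\in\mathcal C(S) \text{ rejects } t. \tag{1}$$

We use (1) for both kinds of join.

## 3. INFERENCE OF EQUIJOINS

For $U\subseteq R\times P$, let $T(U)$ be the set of equalities that hold throughout $U$:

$$T(U)=\{(A,B)\in\Omega \mid r[A]=p[B] \text{ for all } (r,p)\in U\}.$$

Thus $T(\varnothing)=\Omega$, and $\theta$ selects all of $U$ iff $\theta\subseteq T(U)$.

**Theorem 3.1** *Let $S$ be a consistent equijoin sample and let $t\in R\times P$. Then $t$ is informative iff the predicates $T(S_+)$ and $T(S_+\cup\{t\})$ are both consistent with $S$ and disagree on $t$. In particular, informativeness for equijoins is in PTIME.*

*Proof.* The *if* part is (1).

For the *only if* part, take $\theta\in\mathcal C(S)$ and let $U$ be the set of tuples in $S_+\cup\{t\}$ that it selects. The predicate $T(U)$ selects all of $U$. Since $\theta\subseteq T(U)$, it also rejects everything that $\theta$ rejects. So $T(U)$ is consistent and agrees with $\theta$ on $t$. By (1), we can apply this to a predicate that rejects $t$, giving $U=S_+$, and to one that selects $t$, giving $U=S_+\cup\{t\}$.

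Computing the two predicates and evaluating them on $S$ and $t$ takes $O((|S|+1)\,|\Omega|)$ comparisons of values. □

The proof also yields Lemmas 3.3 and 3.4 of [1]. For a consistent sample, some consistent predicate rejects $t$ iff $T(S_+)$ does. Some consistent predicate selects $t$ iff $T(S_+\cup\{t\})$ rejects all negative examples.

## 4. INTRACTABILITY OF SEMIJOINS

Let $\mathrm{CONS}_\ltimes$ be the problem of deciding, given $R$, $P$, and a semijoin sample $S$, whether $S$ is consistent.

**Theorem 4.1** $\mathrm{CONS}_\ltimes$ *is NP-complete, even when $R$ has one attribute and $S$ has one negative example.*

*Proof.* For membership in NP, guess a predicate and check it.

For hardness, let $\varphi$ be a CNF formula over $x_1,\dots,x_n$, with at least one variable and one clause. View each clause as a set of literals, and put

$$F_0=\{\text{clauses of }\varphi\},\qquad F_i=\bigl\{\{x_i\},\{\neg x_i\}\bigr\}\quad(1\le i\le n).$$

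We build the following instance, in polynomial time.

- $R$ has one column, holding $0,1,\dots,n$. The sample is $S_+=\{1,\dots,n\}$ and $S_-=\{0\}$.
- $P$ has one column for each of the $2n$ literals. For each $0\le i\le n$ and each $X\in F_i$, it has a row with the fresh constant $*$ in the columns of $X$ and the value $i$ in all other columns.

As $R$ has one column, a predicate $\theta$ is just a set of literals, and it selects $i$ iff some row of $P$ has $i$ in every column of $\theta$. Hence

$$\theta \text{ selects } i \iff \theta \text{ is disjoint from some } X\in F_i. \tag{2}$$

Indeed, if $\theta=\varnothing$, both sides hold because $F_i\ne\varnothing$. Otherwise a matching row contains $i$, so it comes from some $X\in F_i$, and that row matches exactly when $\theta\cap X=\varnothing$.

By (2), $\theta$ selects $1,\dots,n$ iff it contains no variable together with its negation, and $\theta$ rejects $0$ iff it meets every clause. A set of literals with both properties exists iff $\varphi$ is satisfiable: its literals can all be made true, and conversely the true literals of a satisfying valuation form such a set. □

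**Example 4.2** For $\varphi=(x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)$, we have $R=\{0,1,2\}$, and $P$ consists of the last four columns below.

| *origin of the row* | $x_1$ | $\neg x_1$ | $x_2$ | $\neg x_2$ |
|---|:-:|:-:|:-:|:-:|
| $\{x_1\}\in F_1$ | ∗ | 1 | 1 | 1 |
| $\{\neg x_1\}\in F_1$ | 1 | ∗ | 1 | 1 |
| $\{x_2\}\in F_2$ | 2 | 2 | ∗ | 2 |
| $\{\neg x_2\}\in F_2$ | 2 | 2 | 2 | ∗ |
| $\{x_1,x_2\}\in F_0$ | ∗ | 0 | ∗ | 0 |
| $\{\neg x_1,\neg x_2\}\in F_0$ | 0 | ∗ | 0 | ∗ |

The predicate $\{x_1,\neg x_2\}$ selects 1 through the second row and 2 through the third. No row has 0 in both of its columns, so it is consistent. The predicate $\{x_1\}$ misses the second clause, and therefore selects 0 through the last row. □

It is noted in [1] that the intractability carries over to informativeness. With our instance, it suffices to erase one label.

**Corollary 4.3** *Deciding whether a tuple is informative with respect to a consistent semijoin sample is NP-complete, even when $R$ has one attribute and all examples are positive.*

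*Proof.* The two predicates in (1) form a certificate. For hardness, take the instance above and leave $0$ unlabeled. The empty predicate is consistent with the remaining sample and selects $0$. So $0$ is informative iff some predicate selects $1,\dots,n$ and rejects $0$, that is, iff $\varphi$ is satisfiable. □

## 5. CONCLUSIONS AND FUTURE WORK

Both theorems of [1] come down to what a positive example reveals. For an equijoin it names the matching pair, so two predicates decide whether a tuple is informative. For a semijoin it leaves the partner open, and a choice between two partners already expresses a truth value.

The authors of [1] ask whether semijoins become easier when all examples are positive. Consistency does, since it then suffices to try the empty predicate. By Corollary 4.3, informativeness remains NP-complete. A natural next step is to find conditions on real tables that limit the choice of partners enough to make interactive inference of semijoins efficient.
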